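# The number of parameters in a doubly robust likelihood for class proportions in unlabeled data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether Bayes' rule alone can make a targeted posterior for a class proportion doubly robust. Fix an initial estimate whose outcome regression is not constant and whose probabilities are bounded away from zero and one, and leave the covariate distribution unknown. We prove that no continuous i.i.d. likelihood indexed only by the class proportion has a doubly robust posterior, even locally. All smooth least favorable submodels through the initial estimate have the same average second-order bias, which we compute. One real nuisance parameter is enough to remove the obstruction. For any given bound on the likelihood ratio between the truth and the initial estimate, we construct a two-parameter model whose posterior contracts at rate $n^{-1/2}$, uniformly over truths for which either the regression or the labeling probability was estimated correctly. Lastly, we avoid the nuisance prior by letting the likelihood of each observation depend on the earlier ones. With probabilities bounded as above, the resulting exact posterior is doubly robust. It satisfies an efficient Bernstein–von Mises theorem when both nuisance estimators are consistent and obey a product-rate condition.

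## 1 Introduction

A scientist usually has an opinion about the quantity under study, and none about the regression functions needed to estimate it. Targeted Bayesian learning (van der Laan, 2008; Díaz et al., 2011) is designed for this situation. It places a prior on the target only, and takes its likelihood from a least favorable submodel. Díaz et al. (2019) develop the method for the class proportion in unlabeled data, and Susmann and Chambaz (2023) develop it for marginal structural models. In the construction of Díaz et al. (2019) the submodel passes through the targeted maximum likelihood estimator (targeted MLE), computed from the same sample. The data are thus used twice, and double robustness comes from the first use.

In this paper we ask whether the likelihood can supply double robustness by itself, and how many parameters this takes. For continuous i.i.d. likelihoods and a fixed, non-degenerate initial estimate, the answer is two. Every model indexed by the target alone fails (Theorem 1). Changing the least favorable submodel only moves the bias among the three factors of the likelihood (Theorem 2). A model with one additional parameter succeeds on any prescribed likelihood-ratio ball (Theorem 3). If the submodel may be refitted on past observations, a prior on the target alone suffices, and the posterior is efficient under a product-rate condition (Theorem 4).

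Whether double robustness is compatible with Bayesian inference has long been debated (Robins and Ritov, 1997; Robins et al., 2015), and Saarela et al. (2016) argue that it cannot come from a likelihood alone. Existing solutions follow three routes. The first builds inverse weights into the outcome model (Scharfstein et al., 1999) or into its prior (Ray and van der Vaart, 2020), and treats the covariate distribution non-parametrically. The second corrects a non-parametric posterior after it has been computed (Breunig et al., 2022; Yiu et al., 2023). The third replaces the likelihood by an orthogonal loss whose scale must be calibrated (Javurek et al., 2026). The posterior in Theorem 4 accepts black-box nuisance estimators and needs no nuisance prior, correction or calibration. We know of no earlier lower bound on the dimension of a doubly robust likelihood.

Several of our ingredients have antecedents. The first half of the proof of Theorem 1 follows the characterizations of scoring rules and pseudo-likelihoods for a mean (Savage, 1971; Gouriéroux et al., 1984), and reflects the uniqueness of doubly robust estimating functions (Robins and Rotnitzky, 2001). The second half uses analytic continuation to exploit the familiar fact that augmented weighting estimators can leave the parameter space (Robins et al., 2007). Our submodel is a variant of the universal least favorable submodel of van der Laan and Gruber (2016) in which the weights stay fixed. Fitting on the past is the prequential idea of Dawid (1984), used for targeted point estimation by van der Laan and Lendle (2014).

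## 2 Inferential problem

We observe an i.i.d. sample $\bar Z_n=(Z_1,\dots,Z_n)$ of $Z=(X,L,LY)\sim P$. Here $X$ is a vector of features, $Y$ is a binary class, and $L$ indicates that the class is observed. We write $B=1-L$ and $Pf=\int f\,dP$, and let $\mathbb P_n$ be the empirical distribution. Define
$$m(x)=P(Y=1\mid L=1,X=x),\qquad g(x)=P(L=1\mid X=x),\qquad w=(1-g)/g,$$
and let $F$ be the law of $X$ given $L=0$. The target is $\theta=\Theta(P)=Fm$. It is the class proportion among unlabeled units when labeling is ignorable given $X$. The same quantities for another distribution $Q$ carry the subscript $Q$.

The efficient influence function is $\lambda_P=\{Lw(Y-m)+B(m-\theta)\}/PB$, and the efficiency bound is $\sigma_P^2=P\lambda_P^2$. Since $P[Lf(X)]=PB\cdot F[f/w]$, all bounded functions $v,f$ of $X$ and all real $t$ satisfy
$$P\big[Lv(Y-f)+B(f-t)\big]=PB\,\big\{\theta-t+F[(v/w-1)(m-f)]\big\}.\tag{1}$$

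Until §4.3 we fix an initial estimate $\hat P$, obtained for example from an earlier study. Its components are $\hat m,\hat g,\hat w,\hat F$ and $\hat\theta$.

**A1 (Bounded probabilities).** For some $\epsilon>0$, the functions $\hat m$ and $\hat g$ take values in $[\epsilon,1-\epsilon]$.

**A2 (Non-constant regression).** $\hat m(X)$ is not $\hat P$-almost surely constant.

Double robustness concerns the sets
$$\mathcal U_R=\big\{P:\ \|\log (dP/d\hat P)\|_\infty\le R,\ \text{ and } g=\hat g\text{ or }m=\hat m\big\},\qquad R>0 .$$
As usual, the covariate distribution is not assumed to be correct. Put $A=L\hat w(Y-\hat m)+B\hat m$ and $\tau(P)=PA/PB$. By (1),
$$\tau(P)-\Theta(P)=F[(\hat w/w-1)(m-\hat m)],\tag{2}$$
so $\tau=\Theta$ on $\mathcal U_R$.

A *targeted model* is a family of distributions $Q_t$, with $t$ in an open interval $J\ni\hat\theta$, that has two properties. First, $\Theta(Q_t)=t$, so that a prior on $t$ is a prior on the class proportion. Second, $\ell_t=\log(dQ_t/d\hat P)$ is bounded, and is continuous in $t$ in the supremum norm. The model need not contain $\hat P$ or $P$. A prior $\Pi$ gives the posterior
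$$\Pi(dt\mid\bar Z_n)\propto \exp(n\mathbb P_n\ell_t)\,\Pi(dt).$$
A targeted model $Q_{t,b}$ with a real nuisance parameter $b$ is defined in the same way.

## 3 Likelihoods with no nuisance parameter

### 3.1 Failure of double robustness

**Theorem 1 (One parameter is not enough).** *Assume A1 and A2. Consider any targeted model without a nuisance parameter, and any prior that charges every open subinterval of $J$. For every $R>0$ there are $P\in\mathcal U_R$ with $\theta\in J$, and an open interval $N\ni\theta$, such that $\Pi(N\mid\bar Z_n)\to0$ exponentially fast, $P$-almost surely.*

All proofs are in the supplementary materials. Theorem 1 applies in particular to the submodel of Díaz et al. (2019) drawn through the initial estimate, on an interval around $\varepsilon=0$ where the class proportion is monotone in their fluctuation parameter $\varepsilon$. It does not conflict with their Bernstein–von Mises theorem, in which the submodel is first moved to the targeted MLE. It shows that no better choice of a fixed submodel can replace that move.

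### 3.2 Bias of least favorable submodels

We now quantify the failure. Decompose $\hat\lambda=\lambda_{\hat P}$ into scores for the three factors of the likelihood:
$$\lambda_X=\frac{(1-\hat g)(\hat m-\hat\theta)}{\hat PB},\qquad \lambda_L=-\frac{(L-\hat g)(\hat m-\hat\theta)}{\hat PB},\qquad \lambda_Y=\frac{L\hat w(Y-\hat m)}{\hat PB}.$$
Let $\sigma_j^2=\hat P\lambda_j^2$ and $\sigma^2=\sigma_X^2+\sigma_L^2+\sigma_Y^2$. For small $\delta$ define
$$dP_{j,\delta}=(1+\delta\lambda_j/\sigma_j^2)\,d\hat P,\qquad j\in\{X,L,Y\}.$$
Each of these distributions differs from $\hat P$ in one factor only. It therefore lies in $\mathcal U_R$, and its class proportion is $\hat\theta+\delta+O(\delta^2)$. Put
$$u=\hat w\hat m(1-\hat m),\qquad \hat I=\hat Fu+\operatorname{Var}_{\hat F}(\hat m),\qquad \kappa=\operatorname{Cov}_{\hat F}(\hat m,u)/\hat I^{\,2}.$$

We call a targeted model *least favorable* if $t\mapsto\ell_t$ is three times continuously differentiable in the supremum norm, $Q_{\hat\theta}=\hat P$, and $\dot\ell_{\hat\theta}=\hat\lambda/\sigma^2$. For $P$ near $\hat P$, the function $t\mapsto P\ell_t$ then has a unique maximizer $t(P)$ near $\hat\theta$. This is the limit of the posterior when the support of the prior is a small interval around $\hat\theta$.

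**Theorem 2 (Invariance of the average bias).** *Assume A1 and A2. For every least favorable targeted model, as $\delta\to0$,*
$$\sum_{j\in\{X,L,Y\}}\frac{\sigma_j^2}{\sigma^2}\,\big\{t(P_{j,\delta})-\Theta(P_{j,\delta})\big\}=\kappa\delta^2+o(\delta^2).$$
*Hence one of the three biases has absolute value at least $|\kappa|\delta^2+o(\delta^2)$. The constant is sharp: there is a least favorable targeted model with $t(P)-\theta=\kappa(\theta-\hat\theta)^2+O(|\theta-\hat\theta|^3)$ on $\mathcal U_R$, for small $R$.*

When $\kappa\ne0$, this bias dominates $n^{-1/2}$ once $|\delta|$ is much larger than $n^{-1/4}$, although $\|\hat g-g\|\,\|\hat m-m\|=0$. A natural candidate for avoiding it is the universal least favorable submodel, whose score at every $Q_t$ is proportional to $\lambda_{Q_t}$. That submodel can be biased even when the whole law of $(X,L)$ is correct.

**Proposition 1 (Universal least favorable submodel).** *Assume A1 and A2. Let $(X,L)$ have the same law under $P$ and $\hat P$, and let $m=\hat m+\delta\phi$, with $\phi$ bounded and $\hat F\phi=1$. The universal least favorable submodel through $\hat P$ has*
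$$t(P)-\theta=\big\{\operatorname{Cov}_{\hat F}(\hat m,\phi)/\hat I-\kappa\big\}\delta^2+O(\delta^3).$$

The single parameter that repairs $\hat m$ also moves $\hat g$ away from the truth. This is consistent with Liu et al. (2026), whose analysis of a closely related estimator assumes the rate $o_P(n^{-1/4})$ for each nuisance function separately.

## 4 Doubly robust targeted likelihoods

### 4.1 A submodel with fixed weights

For $a\in\mathbb R$ define
$$\operatorname{logit}m_a=\operatorname{logit}\hat m+a\hat w,\qquad K_a=\int_0^a m_s\,ds=\frac1{\hat w}\log\big(1-\hat m+\hat me^{a\hat w}\big).$$
For a bounded function $\xi(x)$, let $\hat F_\xi$ be the distribution proportional to $e^\xi\hat F$. For a bounded function $h(x)$, let
$$\ell(a,h)=L\hat w\,(aY-K_a)+B\big(K_a+h-\log\hat Fe^{K_a+h}\big).\tag{3}$$

**Lemma 1.** *Assume A1 and let $\omega=\epsilon/(1-\epsilon)$. Then $e^{\ell(a,h)}\hat P$ is a probability distribution with class proportion $\vartheta(a,h)=\hat F_{K_a+h}m_a$, and*
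$$\partial_a\ell(a,h)=L\hat w(Y-m_a)+B(m_a-\vartheta).\tag{4}$$
*The derivative $I=\partial_a\vartheta$ satisfies $\omega\le I/\{\vartheta(1-\vartheta)\}\le1/\omega$. In particular, $\vartheta(\cdot,h)$ is an increasing bijection from $\mathbb R$ onto $(0,1)$.*

We write $\ell_t^h$ for (3) evaluated at the solution $a$ of $\vartheta(a,h)=t$. No invertibility assumption is needed to transfer a prior on the class proportion to this model. With $\rho=\hat w/w$, equations (1) and (4) give
$$\partial_tP\ell_t^h=\frac{PB}{I}\big\{\theta-t+F[(\rho-1)(m-m_a)]\big\}.\tag{5}$$

If $\hat g$ is correct, the expected log-likelihood is therefore maximized at $t=\theta$ for every $h$. If only $\hat m$ is correct, we want the fit to keep $a=0$. The model then needs a second way of changing the class proportion, and $h$ provides it.

### 4.2 One nuisance parameter

**Theorem 3 (Two parameters are enough).** *Assume A1 and A2, and let $R>0$. There is a continuous path $b\mapsto h_b$, $b\in[0,1]$, of bounded functions, with finitely many linear pieces and depending only on $\hat P$ and $R$, for which the following holds. The targeted model $\ell_{t,b}=\ell_t^{h_b}$ contains $\hat P$. For every prior $\pi(t)\,dt\,db$ with $\pi$ continuous and positive on $(0,1)$, and every $r_n\to\infty$,*
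$$\sup_{P\in\mathcal U_R}E_P\,\Pi\big(|t-\Theta(P)|>r_n/\sqrt n\ \big|\ \bar Z_n\big)\to0 .$$
*If $R$ is small enough, one may take $h_b=(2b-1)\hat m$.*

The convergence is uniform, and no smoothness is assumed of the misspecified function. Together, Theorems 1 and 3 show that for every $R$ the smallest doubly robust targeted model on $\mathcal U_R$ has two parameters.

### 4.3 Sequential updating and Bernstein–von Mises convergence

The parameter $b$ serves only to learn about $F$. We can instead learn $F$ from earlier observations, and learn $m$ and $g$ along with it.

**Sequential likelihood.** Fix a distribution $\nu$ that dominates the law of $X$. Let $\hat m_i$ and $\hat g_i$ be any estimators with values in $[\epsilon,1-\epsilon]$, computed from the even-numbered observations before $i$. Let
$$\hat F_i=\frac{\nu+\sum_{j<i,\ j\text{ odd}}B_j\delta_{X_j}}{1+N_i},\qquad N_i=\sum_{j<i,\ j\text{ odd}}B_j .$$
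These three objects determine a distribution $\hat P_i$. Let $\ell_{i,t}$ be the function $\ell^0_t$ of §4.1 built from $\hat P_i$. In the working model, $t$ has density $\pi$, and $Z_i$ has law $e^{\ell_{i,t}}\hat P_i$ given $t$ and the past.

**Posterior distribution.** The conditional density of $t$ in this joint law is
$$\pi(t\mid\bar Z_n)\propto\pi(t)\prod_{i=1}^n\exp\{\ell_{i,t}(Z_i)\}.\tag{6}$$
Each posterior is the prior for the next observation. The parameter also keeps its meaning. Complete the working model by drawing each hidden class from the current regression. Given $t$, the past and $L_i=0$, that class equals one with probability $t$. The hidden classes of successive unlabeled units are therefore i.i.d. Bernoulli$(t)$ given $t$, and $\pi$ is their de Finetti mixing density.

**Theorem 4 (Double robustness and Bernstein–von Mises).** *Let the data be i.i.d. from $P$, with $m$ and $g$ taking values in $[\epsilon,1-\epsilon]$. Let $\pi$ be continuous and positive on $(0,1)$. Put $e_{m,i}=\|\hat m_i-m\|_{L_2(P)}$ and $e_{g,i}=\|\hat g_i-g\|_{L_2(P)}$.*

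*(i) If $\min(e_{m,i},e_{g,i})\to0$ in probability, the posterior (6) is consistent for $\theta$.*

*(ii) If $e_{m,i}\to0$, $e_{g,i}\to0$ and $n^{-1/2}\sum_{i\le n}e_{m,i}e_{g,i}\to0$ in probability, then*
$$\big\|\Pi(\cdot\mid\bar Z_n)-N(\theta+\mathbb P_n\lambda_P,\ \sigma_P^2/n)\big\|_{TV}\to0\quad\text{in probability}.$$

The rate condition holds if $E(e_{m,i}e_{g,i})=o(i^{-1/2})$. Under (ii), equal-tailed credible intervals have nominal asymptotic coverage and the efficient length for the full sample size. Part (i) allows $\hat m_i$ and $\hat g_i$ to stay fixed, so updating $\hat F_i$ alone is enough to escape Theorem 1.

## 5 Illustration

Take as initial estimate the simulation design of Díaz et al. (2019). There $X$ is uniform on $[-1,1]^3$, and $\hat g=\operatorname{expit}(S)$ and $\hat m=\operatorname{expit}(1-S)$, with $S=X_1+X_2+X_3$. Then $\hat w=e^{-1}\hat m/(1-\hat m)$, so $u=e^{-1}\hat m^2$ and
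$$\kappa=e^{-1}\operatorname{Cov}_{\hat F}(\hat m,\hat m^2)/\hat I^{\,2}>0.$$
Every least favorable targeted model through this design has a bias of order $\delta^2$ in at least one of the three directions.

Suppose, for example, that the true regression is $\hat m+\delta$ and everything else is correct. The universal least favorable submodel has bias $-\kappa\delta^2+O(\delta^3)$. The submodel $\ell_t^0$ has no bias, by (5). In Theorem 2 it carries all of its bias in the direction $\lambda_L$, and the constructions of §4.2 and §4.3 remove it there.

## 6 Discussion and extensions

Our results identify the cost of obtaining double robustness from Bayes' rule. An analyst who wants an i.i.d. likelihood must state a prior on one quantity besides the target. An analyst who wants a prior on the target alone can let the likelihood adapt to past data. The functional $\Theta$ is also the mean of a binary control outcome among treated units, so the results apply to that component of the effect on the treated.

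Theorem 3 concerns contraction. It does not assert nominal coverage when one nuisance function is wrong, and we do not know how many parameters an i.i.d. likelihood needs for that. We have also not treated matched-cohort sampling.

## Supplementary materials

### S1 Proof of Theorem 1

Suppose that $P\ell_s=P\ell_\theta+4\eta$ with $\eta>0$, for some $P\in\mathcal U_R$ with $\theta\in J$ and some $s\in J$. Choose open intervals $N\ni\theta$ and $N'\ni s$ on which $\ell_t$ stays within $\eta$ of $\ell_\theta$ and of $\ell_s$, respectively. By the strong law, eventually $\Pi(N\mid\bar Z_n)\le e^{-n\eta}/\Pi(N')$. It therefore suffices to derive a contradiction from
$$P\ell_s\le P\ell_{\Theta(P)}\quad\text{for all } s\in J\text{ and all }P\in\mathcal U_R\text{ with }\Theta(P)\in J.\tag{7}$$

**Step 1: the form of the likelihood.** Let $\mathcal H_X$ be the space of bounded functions of $X$. Put $\mathcal H_L=(L-\hat g)\mathcal H_X$ and $\mathcal H_Y=L(Y-\hat m)\mathcal H_X$. These three spaces sum to the space of all bounded functions of $Z$. A distribution whose $\hat P$-density lies in $\mathcal H_X+\mathcal H_Y$ has $g=\hat g$. One whose density lies in $\mathcal H_X+\mathcal H_L$ has $m=\hat m$.

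The class proportion of $(1+\zeta\lambda_X)\hat P$ is smooth in $\zeta$. Its derivative at zero is $\sigma_X^2$, which is positive by A2. So on a small open interval $J_0\ni\hat\theta$ there is a Lipschitz function $\zeta(t)$ such that $P_t=(1+\zeta(t)\lambda_X)\hat P$ lies in $\mathcal U_{R/2}$ and has $\Theta(P_t)=t$.

Take $\psi$ in $\mathcal H_X+\mathcal H_Y$ or in $\mathcal H_X+\mathcal H_L$, with $\hat P[\psi A]=\hat P[\psi B]=0$. After scaling $\psi$ down, the measures $P_t\pm\psi\hat P$ are positive multiples of members of $\mathcal U_R$. By (2), these members have class proportion $t$. Apply (7) first to both of them, and then to $P_s$. For $s,t\in J_0$ this gives
$$|\hat P[\psi(\ell_t-\ell_s)]|\le P_t(\ell_t-\ell_s)\le(P_t-P_s)(\ell_t-\ell_s)\le C|t-s|\,\|\ell_t-\ell_s\|_\infty .$$
The right side is $o(|t-s|)$ as $s\to t$. Hence $t\mapsto\hat P[\psi\ell_t]$ has derivative zero and is constant on $J_0$.

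On each of the two spaces, the functional $\psi\mapsto\hat P[\psi(\ell_t-\ell_{\hat\theta})]$ is therefore a linear combination of $\hat P[\psi A]$ and $\hat P[\psi B]$. On $\mathcal H_X$ the latter two functionals are represented by $(1-\hat g)\hat m$ and $1-\hat g$, which are linearly independent by A2. So the coefficients are the same on both spaces, and
$$\ell_t=\ell_{\hat\theta}+\alpha(t)A-\gamma(t)B,\qquad t\in J_0,\tag{8}$$
where $\alpha$ and $\gamma$ are continuous and vanish at $\hat\theta$.

**Step 2: analytic continuation.** Let $Q=Q_{\hat\theta}$. For all real $\alpha$ define
$$G_1(\alpha)=Q[Le^{\alpha A}],\qquad G_0(\alpha)=Q[Be^{\alpha\hat m}],\qquad H(\alpha)=Q\big[Be^{\alpha\hat m}\operatorname{expit}(\operatorname{logit}m_Q+\alpha\hat w)\big].$$
Since $Q_t$ has mass one, $G_1(\alpha(t))<1$ and $\gamma(t)=\Gamma(\alpha(t))$, where $\Gamma=\log G_0-\log(1-G_1)$. Thus $\alpha(t)$ determines $Q_t$, and hence $t$. It follows that $\alpha$ is injective and that $\alpha(J_0)$ is an open interval.

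By (7) and (8), the function $s\mapsto t\alpha(s)-\Gamma(\alpha(s))$ is maximized at $s=t$. Therefore $t=\Gamma'(\alpha(t))$. Computing $\Theta(Q_t)$ directly from (8) gives $t=(H/G_0)(\alpha(t))$. Equating the two expressions yields
$$G_1'=(1-G_1)\,\frac{H-G_0'}{G_0}\qquad\text{on }\alpha(J_0).\tag{9}$$

The functions $G_0$ and $G_1$ are entire, and $G_0>0$ on $\mathbb R$. The function $H$ is holomorphic in the strip $|\operatorname{Im}\alpha|<\pi/(2\|\hat w\|_\infty)$, where the expit has modulus at most one. Both sides of (9) are thus real analytic on $\mathbb R$, so (9) holds on all of $\mathbb R$.

Equation (9) is a homogeneous linear differential equation for $1-G_1$, and $1-G_1(0)>0$. Hence $G_1<1$ everywhere. But $A>0$ on the event $\{L=Y=1\}$, which has positive $Q$-probability, so $G_1(\alpha)\to\infty$ as $\alpha\to\infty$. This is a contradiction. ∎

### S2 Proofs of Theorem 2 and Proposition 1

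We have $\sigma^2=\hat I/\hat PB$, so $\dot\ell_{\hat\theta}=(A-\hat\theta B)/\hat I$. Consequently $Q=Q_{\hat\theta+\delta}$ satisfies, uniformly in $x$,
$$w_Q/\hat w=1+\delta(\hat m-\hat\theta)/\hat I+O(\delta^2),\qquad m_Q=\hat m+\delta u/\hat I+O(\delta^2).\tag{10}$$
Substituting in (2) gives
$$\tau(Q_{\hat\theta+\delta})=\hat\theta+\delta-\kappa\delta^2+O(\delta^3).\tag{11}$$

Now let $dP=(1+\psi)\,d\hat P$ with $\|\psi\|_\infty$ small, and put $d=t(P)-\hat\theta$. The information identity gives $\hat P\ddot\ell_{\hat\theta}=-1/\sigma^2$. By the implicit function theorem, $d=\hat P[\psi\hat\lambda]+O(\|\psi\|_\infty^2)$. Also, the function $f_0=\sigma^2\ddot\ell_{\hat\theta}+B/\hat PB$ has $\hat Pf_0=0$.

Expand $\sigma^2P\dot\ell_{\hat\theta+d}=0$ in $d$, using $P\hat\lambda=\{\tau(P)-\hat\theta\}PB/\hat PB$. With $c_0=\sigma^2\hat P\dddot\ell_{\hat\theta}/2$,
$$0=\{\tau(P)-t(P)\}\,PB/\hat PB+d\,\hat P[\psi f_0]+c_0d^2+o(\|\psi\|_\infty^2).$$
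Writing $f_1=f_0+c_0\hat\lambda$, we obtain
$$t(P)-\tau(P)=\hat P[\psi\hat\lambda]\,\hat P[\psi f_1]+o(\|\psi\|_\infty^2).\tag{12}$$

At $P=Q_{\hat\theta+\delta}$ we have $t(P)=\hat\theta+\delta$ and $\psi=\delta\hat\lambda/\sigma^2+O(\delta^2)$. Comparing (11) with (12) shows that $\hat P[\hat\lambda f_1]=\kappa\sigma^2$. At $P=P_{j,\delta}$ we have $\tau=\Theta$, so (12) gives the bias $\delta^2\hat P[\lambda_jf_1]/\sigma_j^2+o(\delta^2)$. Multiplying by $\sigma_j^2/\sigma^2$ and summing proves the identity.

For sharpness, take $Q=\hat P$ in the definition of $\Gamma$, and consider the log-densities $\alpha A-\Gamma(\alpha)B$ for small $\alpha$. The score at zero is $A-\hat\theta B$, and the class proportion has derivative $\hat I>0$ there. Indexed by its class proportion, this family is a least favorable targeted model. Its expected score under $P$ vanishes when $\Gamma'(\alpha)=\tau(P)$. Scores have mean zero, so $\Gamma'(\alpha)$ is the value of $\tau$ at the member with index $\alpha$. Hence $\tau(Q_{t(P)})=\tau(P)=\theta$ on $\mathcal U_R$, and (11) gives the claim.

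For Proposition 1, the universal submodel solves the differential equation $\dot\ell_t=\lambda_{Q_t}/\sigma_{Q_t}^2$. The right side is a smooth function of $\ell_t$ in the supremum norm, so this is a least favorable targeted model near $\hat\theta$. Here $t(P)=\hat\theta+\delta+O(\delta^2)$, and $Q=Q_{t(P)}$ satisfies $P\lambda_Q=0$. By (1),
$$t(P)-\theta=\hat F[(w_Q/\hat w-1)(m-m_Q)].$$
Substituting (10) finishes the proof. ∎

### S3 Proof of Lemma 1 and auxiliary bounds

Under $\hat P$, the mean of $e^{a\hat wY}$ given $X$ and $L=1$ is $e^{\hat wK_a}$. The first term of (3) therefore changes only the regression, from $\hat m$ to $m_a$. The second term changes only $\hat F$, to $\hat F_{K_a+h}$. Since $\partial_aK_a=m_a$, we obtain (4). With moments taken under $\hat F_{K_a+h}$,
$$I=E[\hat wm_a(1-m_a)]+\operatorname{Var}(m_a),\qquad \vartheta(1-\vartheta)=E[m_a(1-m_a)]+\operatorname{Var}(m_a).$$
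As $\omega\le\hat w\le1/\omega$, the derivative of $\operatorname{logit}\vartheta$ lies in $[\omega,1/\omega]$. ∎

The remaining proofs use three further facts. They hold uniformly over initial estimates satisfying A1.

**(F1) Smoothness.** Let $T\subset(0,1)$ be a compact interval. Since $\inf_x m_a\le t\le\sup_x m_a$, there is $\bar a=\bar a(T,\epsilon)$ such that $|a|\le\bar a$ whenever $t\in T$, for every $h$. On $T$, the derivative $I$ is bounded away from zero and infinity. Derivatives of $\log\hat Fe^{K_a+h}$ are polynomials in moments of bounded functions. So for $t\in T$ and $h$ on a bounded line segment, $\ell_t^h$ and its derivatives up to order three are bounded.

**(F2) Tails.** By (4),
$$\omega LY-\omega^{-1}\sup_xm_a\ \le\ \partial_a\ell\ \le\ -\omega L(1-Y)+\omega^{-1}\sup_x(1-m_a).$$
Uniformly in $h$, the first supremum tends to zero as $t\to0$, and the second as $t\to1$. Given positive lower bounds on $P[LY]$ and $P[L(1-Y)]$, we can thus fix $T$ with the following property. With probability tending to one, uniformly in $P$, the sample log-likelihood increases in $t$ to the left of $T$ and decreases to the right, for every $h$. Its values outside $T$ are then at most its value at the nearest endpoint. We enlarge $T$ so that it contains $[\epsilon,1-\epsilon]$ and a fixed neighborhood of every $\theta$ under consideration.

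**(F3) Expected log-likelihood.** Let $k_a=K_a-a\hat m$. Since $\partial_a^2K_a=\hat wm_a(1-m_a)$, there are constants $0<c<C$ with $ca^2\le k_a\le Ca^2$ for $|a|\le\bar a$. Let $U(\xi)=F\xi-\log\hat Fe^\xi$, which is 2-Lipschitz in the supremum norm. Directly from (3),
$$V(a,h):=\frac{P\ell(a,h)}{PB}=aF[\rho(m-\hat m)]-F[\rho k_a]+U(K_a+h).\tag{13}$$

### S4 Proof of Theorem 3

All constants are uniform over $P\in\mathcal U_R$. For such $P$ we have $|\log(dF/d\hat F)|\le2R$ and $\rho\ge e^{-2R}$. The quantities $PB$, $P[LY]$, $P[L(1-Y)]$, $\theta$, $1-\theta$ and $\operatorname{Var}_F(\hat m)$ are bounded away from zero. Fix $T$ and $\bar a$ as in S3, and let $\mathcal H=\{h:\|h\|_\infty\le2R\}$. Steps 1–3 concern distributions with $m=\hat m$.

**Step 1: the length of the segments.** The variable $\hat m-\theta$ has $F$-mean zero and is bounded by one. Its positive and negative parts therefore each have mean at least $\operatorname{Var}_F(\hat m)/2$. Hence
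$$U(s\hat m)\le2R-\log Fe^{s(\hat m-\theta)}\le 2R-\log\{|s|\operatorname{Var}_F(\hat m)/2\}.$$
By (13), we can fix $\bar s>1$ so that
$$V(a,h+s\hat m)\le-4R-1\qquad\text{for }h\in\mathcal H,\ |a|\le\bar a,\ |s|\ge\bar s-1.\tag{14}$$
For $h\in\mathcal H$, let $s_h$ maximize $U(h+s\hat m)$ over $s\in\mathbb R$, and put $F^h=\hat F_{h+s_h\hat m}$. Since $U(h)\ge-4R$, we have $|s_h|<\bar s-1$. The first-order condition is $F^h\hat m=F\hat m=\theta$. Thus the point $(a,s)=(0,s_h)$ has class proportion $\theta$.

**Step 2: good segments.** Call $h\in\mathcal H$ *good* for $P$ if $(F-F^h)k_a\le\frac12F[\rho k_a]$ for all $|a|\le\bar a$. Put $\xi=k_a+(a+s-s_h)\hat m$. Equation (13) and the first-order condition give
$$V(0,h+s_h\hat m)-V(a,h+s\hat m)=F[\rho k_a]-(F-F^h)k_a+\log F^he^{\xi-F^h\xi}.$$
Let $|a|\le\bar a$ and $|s|\le\bar s$. If $h$ is good, the first two terms on the right sum to at least $ca^2$. The last term is at least $c\operatorname{Var}_{F^h}(\xi)$, because $\xi$ is bounded. By A2, it is then at least $\max\{0,\,c(a+s-s_h)^2-Ca^2\}$. The total is therefore at least $c\{a^2+(s-s_h)^2\}$.

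Now use the coordinates $\beta=(t,s)$, and put $\beta^*=(\theta,s_h)$. The class proportion $t$ is Lipschitz in $(a,s)$. So on $T\times[-\bar s,\bar s]$,
$$c|\beta-\beta^*|^2\le P(\ell_{\beta^*}-\ell_\beta)\le C|\beta-\beta^*|^2.\tag{15}$$
The upper bound follows from (F1), because $\beta^*$ is an interior maximum.

**Step 3: the path.** Let $0<\eta<1/3$. The constants in this step do not depend on $\eta$. The functions $K_a+s\hat m$ and $k_a/a^2$, the latter extended by continuity to $a=0$, are continuous functions of $(\hat m,\hat w,a,s)$ on a compact set. So there is a finite partition $\mathcal A$ of the feature space on whose cells they oscillate by at most $\eta$, for all $|a|\le\bar a$ and $|s|\le\bar s$. We ignore null cells. Let $\mathcal N\ni0$ be a finite $\eta$-net of the members of $\mathcal H$ that are constant on cells.

The path runs through the segments $\{h+s\hat m:|s|\le\bar s\}$, $h\in\mathcal N$, in alternating directions. Consecutive segments are joined by straight connectors. Every point of a connector has the form $h\pm\bar s\hat m$ with $h\in\mathcal H$. The path passes through zero, so the model contains $\hat P$.

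Let $h^*\in\mathcal H$ equal $\log\{F(D)/\hat F(D)\}$ on each cell $D$, and let $U^*=U(h^*)\ge0$. Some $h\in\mathcal N$ then satisfies
$$V(0,h+s_h\hat m)\ge U(h)\ge U^*-2\eta.\tag{16}$$
Suppose that $\xi$ oscillates by at most $\eta$ on cells. Replacing it by $\log\hat F[e^\xi\mid\mathcal A]$ changes $F\xi$ by at most $\eta$. It leaves $\hat Fe^\xi$ and the cell probabilities of $\hat F_\xi$ unchanged. Therefore
$$U(\xi)\le U^*-\mathrm{KL}_{\mathcal A}(F,\hat F_\xi)+\eta,\tag{17}$$
where $\mathrm{KL}_{\mathcal A}$ is the Kullback–Leibler divergence between cell probabilities.

Call $h\in\mathcal N$ *competitive* if $V(a,h+s\hat m)\ge U^*-3\eta$ for some $|a|\le\bar a$ and $|s|\le\bar s$. At such a point, (13) and (17) give $F[\rho k_a]\le4\eta$, so $\|k_a\|_\infty\le C\eta$. It follows that
$$U(h+s_h\hat m)\ge U(h+(a+s)\hat m)\ge U(K_a+h+s\hat m)-2\|k_a\|_\infty\ge U^*-C\eta.$$
By (17), $\mathrm{KL}_{\mathcal A}(F,F^h)\le C\eta$. Pinsker's inequality and the oscillation bound on $k_a/a^2$ now give
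$$|(F-F^h)k_a|\le C\sqrt\eta\,a^2\qquad\text{for every }|a|\le\bar a.$$
Since $F[\rho k_a]\ge ca^2$, we can fix $\eta$ so small that every competitive $h$ is good. This fixes the path.

**Step 4: the posterior.** Let $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Let $W_n$ be the supremum of $|\mathbb G_n\ell|+|\mathbb G_n\nabla\ell|$ over $t\in T$ and the finitely many pieces of the path. By Sobolev's inequality, the supremum of a function on a planar rectangle is bounded by a constant times the sum of the $L_2$ norms of its derivatives of order at most two. So (F1) gives $E_PW_n^2\le C$. We work on the event in (F2).

Suppose that (15) holds for a $k$-dimensional parameter. Consider the posterior conditional on the corresponding submodel, with $t$ ranging over $(0,1)$. Substitute $z=\sqrt n(\beta-\beta^*)$, and bound the normalizing integral from below by its part over $|z|\le1$. The mass of $\{|t-\theta|>r_n/\sqrt n\}$ is then at most
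$$Ce^{W_n}\Big\{\int_{|z|>r_n}e^{W_n|z|-c|z|^2}\,dz+n^{k/2}e^{-cn+C\sqrt nW_n}\Big\}.\tag{18}$$
The second term accounts for $t\notin T$, by (F2). The bound tends to zero in probability, uniformly in $P$.

If $g=\hat g$, equation (5) gives (15) with $\beta=t$ and $\beta^*=\theta$, for every fixed $b$. Hence (18) bounds the posterior conditional on each $b$, and therefore the marginal posterior.

If $m=\hat m$, the bound (18) applies conditionally on each competitive segment. On the other segments, and on the connectors by (14), we have $V\le U^*-3\eta$ for $t\in T$. By (16) and (F1), $V\ge U^*-5\eta/2$ on a set whose prior mass is bounded below. Using (F2) again, the other segments and the connectors have total posterior mass at most $C\exp(-cn\eta+2\sqrt nW_n)$. This proves the main assertion.

For the last assertion, fix $T$ and $\bar a$ at their values for $R=1$, and take $h=0$. As $R\to0$, we have $F\to\hat F$ in total variation, uniformly in $P$. Hence $s_0\to0$ and $F^0\to\hat F$. For small $R$, the function $h=0$ is therefore good and $|s_0|\le1/2$. Steps 2 and 4 then apply to the single segment $|s|\le1$. ∎

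### S5 Proof of Theorem 4

Fix $T$ and $\bar a$ as in S3. The inequalities in (F2) hold for each factor of (6), so their conclusion holds for $\mathcal L_n(t)=\sum_{i\le n}\ell_{i,t}(Z_i)$. Write $a_i(t)$, $m_{i,a}$, $I_i(t)$ and $\hat\theta_i=\hat F_i\hat m_i$ for the quantities built from $\hat P_i$. Define
$$d_i=\sup_{|a|\le\bar a}|(\hat F_i-F)m_{i,a}|+\big|(\hat F_i-F)\{\hat w_i\hat m_i(1-\hat m_i)+\hat m_i^2\}\big|.$$
Given the even-numbered observations and the labeling indicators, the $N_i$ sample points in $\hat F_i$ are i.i.d. from $F$. Sobolev's inequality in $a$ then gives $Ed_i^2\le CE(1+N_i)^{-1}\le C/i$.

Since $a_i(\hat\theta_i)=0$, fact (F1) gives, for $t\in T$,
$$c|t-\hat\theta_i|\le|a_i(t)|\le C|t-\hat\theta_i|,\qquad |\hat\theta_i-\theta|\le d_i+Ce_{m,i}.\tag{19}$$
By (5), (19) and the Cauchy–Schwarz inequality,
$$\partial_tP\ell_{i,t}=\frac{PB}{I_i(t)}(\theta-t)+R_i(t),\qquad |R_i(t)|\le Ce_{g,i}\,(e_{m,i}+d_i+|t-\theta|).\tag{20}$$

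The process $\mathbb M_n(t)=\sum_{i\le n}\{\ell_{i,t}(Z_i)-P\ell_{i,t}\}$ and its first three derivatives are martingales with bounded increments. By Sobolev's inequality,
$$\sup_{t\in T}\big(|\mathbb M_n(t)|+|\mathbb M_n'(t)|+|\mathbb M_n''(t)|\big)=O_P(\sqrt n).\tag{21}$$

**Part (i).** Integrating (20) gives $P(\ell_{i,t}-\ell_{i,\theta})\le-c(t-\theta)^2+Ce_{g,i}$.

For a second bound, apply (13) to $\hat P_i$. Jensen's inequality gives $U(K_a)\le(F-\hat F_i)K_a\le\bar a d_i$. Hence
$$P\ell_{i,t}\le-c\,a_i(t)^2+C(e_{m,i}+d_i).$$
Also $|P\ell_{i,\theta}|\le C|a_i(\theta)|$. Using (19) and taking the better of the two bounds,
$$P(\ell_{i,t}-\ell_{i,\theta})\le-c(t-\theta)^2+C\min(e_{g,i},\,e_{m,i}+d_i).$$
The minimum is bounded and tends to zero in probability, so its averages tend to zero in mean. By (21),
$$n^{-1}\{\mathcal L_n(t)-\mathcal L_n(\theta)\}\le-c(t-\theta)^2+o_P(1)$$
uniformly on $T$. By (F1), the same quantity is at least $-C|t-\theta|$. These two bounds, (F2) and the positivity of $\pi$ imply consistency.

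**Part (ii).** From the formula for $I$ in S3, the definition of $d_i$, and (19),
$$I_i(\theta)\to F[wm(1-m)]+\operatorname{Var}_F(m)=\sigma_P^2\,PB$$
in probability. By (4), $\|\dot\ell_{i,\theta}-\lambda_P/\sigma_P^2\|_{L_2(P)}\to0$ in probability, and this norm is bounded. Orthogonality of martingale increments then gives
$$n^{-1/2}\mathbb M_n'(\theta)=\Delta_n/\sigma_P^2+o_P(1),\qquad\Delta_n=\sqrt n\,\mathbb P_n\lambda_P.$$

Next, $E(e_{g,i}d_i)\le C(Ee_{g,i}^2)^{1/2}i^{-1/2}=o(i^{-1/2})$. Together with the rate assumption and (20), this gives
$$\sum_{i\le n}|R_i(t)|\le o_P(\sqrt n)+o_P(n)\,|t-\theta|$$
uniformly on $T$.

Let $\mathcal J_n(t)=n^{-1}\sum_{i\le n}PB/I_i(t)$. This function is uniformly Lipschitz and bounded away from zero on $T$, and $\mathcal J_n(\theta)\to1/\sigma_P^2$ in probability. Put $z=\sqrt n(t-\theta)$. Integrating (20) and using (21), we have uniformly on $T$,
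$$\mathcal L_n(t)-\mathcal L_n(\theta)=\frac{z\Delta_n}{\sigma_P^2}-n\int_\theta^t(s-\theta)\mathcal J_n(s)\,ds+o_P(1)\,(|z|+z^2).$$
On bounded sets of $z$, the right side equals $(z\Delta_n-z^2/2)/\sigma_P^2+o_P(1)$. With probability tending to one, it is at most $O_P(1)|z|-cz^2$ throughout $T$.

Consider the unnormalized posterior density of $z$, namely $\pi(t)\exp\{\mathcal L_n(t)-\mathcal L_n(\theta)\}$. By (F2), the region $t\notin T$ contributes at most $\sqrt n\,e^{-cn}$ to its integral, with probability tending to one. On $T$, the prior density is bounded and continuous. The local expansion and the quadratic bound therefore show that the $L_1(dz)$ distance between this unnormalized density and
$$\pi(\theta)\exp\{(z\Delta_n-z^2/2)/\sigma_P^2\}$$
tends to zero in probability. The integral of the latter function is bounded away from zero. Normalizing shows that the total variation distance between the posterior of $z$ and $N(\Delta_n,\sigma_P^2)$ tends to zero in probability. ∎
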